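# Lifted Partial-Route Inequalities for the Multi-Vehicle Routing Problem with Stochastic Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integer L-shaped algorithms for the vehicle routing problem with stochastic demands (VRPSD) bound the expected recourse cost by means of partial-route inequalities. This paper lifts these inequalities. The lifted inequalities hold for any recourse function, allow consecutive unstructured vertex sets, and dominate the inequality of Jabali, Rei, Gendreau and Laporte in the corrected and strengthened form due to Hoogendoorn and Spliet. For given partial routes, a most violated member of the new family is found by a linear program of polynomial size. We also give a lifting in closed form. Under explicit slack conditions on capacity and fleet size, it defines a facet of the polyhedron determined by the two recourse bounds used in the inequality. Finally, we construct two-vehicle instances with $n$ customers on which one lifted inequality closes the whole gap between the deterministic and stochastic optima. On one family of instances, all Hoogendoorn–Spliet partial-route inequalities together close a fraction $O(1/n)$ of this gap. On another, all cuts whose activation functions have integer coefficients together close a fraction $O(1/\log n)$.

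**Keywords:** Stochastic vehicle routing problem, integer L-shaped algorithm, partial routes, lower bounding functionals, lifting, facets.

## 1. Introduction

In the vehicle routing problem, capacitated vehicles based at a depot must visit a set of customers at least cost. In the version with stochastic demands (VRPSD), the quantity to be collected from a customer becomes known only when the vehicle arrives. Routes are planned beforehand, and a *recourse* policy prescribes what to do when a vehicle runs out of capacity. Under the *classical* policy, the vehicle makes a return trip to the depot and then continues its route. The objective is the planned cost plus the expected recourse cost.

A standard exact method for the VRPSD is the integer L-shaped algorithm of Laporte and Louveaux [6]. Its efficiency depends on *lower bounding functionals* (LBFs), which impose a recourse bound on many solutions at once. Hjorring and Holt [3] derived LBFs from *partial routes* for a single vehicle, and Laporte et al. [7] considered several vehicles. Jabali et al. [5] introduced general partial routes, in which chains alternate with unstructured vertex sets. Their main result, Proposition 4.6 of [5], is a valid inequality for a collection of such routes.

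Hoogendoorn and Spliet [4] corrected and strengthened the functional of [5], and applied it route by route. Ota and Fukasawa [10] gave a simpler derivation and a version for subroutes. To our knowledge, these are the strongest partial-route functionals available. Related inequalities are the path and set cuts of Parada et al. [12], the edge-set cuts of Legault et al. [8], and the scenario recourse inequalities of Ota and Fukasawa [11].

The known partial-route functionals pay for every edge by which a solution departs from the partial routes. A single departure already switches the bound off, so further payments only weaken the linear relaxation. We show that departures occur along closed alternating sequences, and that one unit of payment per sequence is enough. This leads to three contributions.

1. We obtain a family of valid inequalities that dominates the known partial-route inequality and applies to more general partial routes (Theorem 4.4). For given partial routes, it can be separated exactly in polynomial time (Proposition 5.1).
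2. We give a lifting in closed form for every collection of partial routes (Proposition 4.6). When capacity and fleet size leave enough slack, it defines a facet of the polyhedron determined by the two recourse bounds in the inequality (Theorem 4.7).
3. We construct instances on which the new family closes more of the gap than the known cuts by an unbounded factor, whatever valid recourse bounds these cuts use (Theorem 6.1). The factor is $\Omega(n)$ against the partial-route inequalities of [4]. It is $\Omega(\log n)$ against all cuts whose activation functions have integer coefficients, including the path, set and edge-set cuts.

Several ingredients have precedents. Adding chords to a path inequality is the idea behind the tournament constraints of Ascheuer et al. [2] for directed models. Enlarging the edge set of a recourse cut is the idea behind the cuts of [8]. For a single chain, our closed form follows the pattern of Sheehan's graphs with exactly one Hamiltonian circuit [14]. The logarithmic separation adapts the known gap between fractional and integral feedback sets (see Seymour [13]).

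Section 2 recalls the model and the algorithm, and Section 3 defines partial routes. The lifted functionals are developed in Section 4 and separated in Section 5. Section 6 compares them with earlier cuts, and Section 7 concludes.

## 2. Model and algorithmic framework

### 2.1 The VRPSD model

Consider a complete undirected graph with depot $0$, a set $C$ of $n$ customers, and edge costs $c_e$. There are $m$ vehicles of capacity $D$. Customer $v$ has a random demand $\xi_v\ge0$ with mean $\mu_v>0$. Let $E(S)$ and $\delta(S)$ be the sets of edges with two ends and with one end in $S$. We write $x(F)=\sum_{e\in F}x_e$, and similarly $\mu(S)$ and $\xi(S)$. The model is

$$\text{Minimize}\quad cx+\mathcal Q(x) \tag{1}$$

subject to

$$x(\delta(0))=2m, \tag{2}$$

$$x(\delta(v))=2\qquad(v\in C), \tag{3}$$

$$x(E(S))\le |S|-\lceil\mu(S)/D\rceil\qquad(\emptyset\ne S\subseteq C), \tag{4}$$

$$x\ge0\text{ and integer}. \tag{5}$$

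A feasible solution is called a *plan*, and $X$ is the set of plans. The expected recourse cost $\mathcal Q$ may be any function on $X$. Under the classical policy, a route $(0,v_1,\dots,v_t,0)$ contributes

$$2\sum_{j=1}^t c_{0v_j}\big[\phi(\{v_1,\dots,v_j\})-\phi(\{v_1,\dots,v_{j-1}\})\big],\qquad \phi(S)=\sum_{k\ge1}\Pr(\xi(S)>kD), \tag{6}$$

and the cheaper orientation of each route is used.

For nonempty $S\subseteq C$, let $s(S)=|S|-1-x(E(S))$. Constraints (3) and (4) imply

$$s(S)\ge0,\qquad x(\delta(S))=2+2s(S). \tag{7}$$

Our validity proofs use only (3), (5) and (7). They therefore also apply when the fleet size is free, or when (4) is replaced by subtour elimination constraints.

### 2.2 The integer L-shaped algorithm

The algorithm replaces $\mathcal Q(x)$ by a variable $\Theta\ge L$, where $L$ is a lower bound on $\mathcal Q$ over $X$, and adds inequalities on $\Theta$ within branch-and-cut. Such an inequality is *valid* if it holds at $(x,\mathcal Q(x))$ for every plan $x$.

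Following [10], an affine function $W$ is an *activation function* for $X'\subseteq X$ if $W=1$ on $X'$ and $W\le0$ on $X\setminus X'$. If $P\ge L$ is a lower bound on $\mathcal Q$ over $X'$, then

$$\Theta\ge L+(P-L)W(x) \tag{8}$$

is valid. Disaggregated algorithms [4, 8, 10, 12] split $\Theta$ into nonnegative variables and impose similar inequalities on partial sums. In both settings, a larger activation function for the same set $X'$ gives a stronger valid inequality.

## 3. General partial routes

A *partial route* is a sequence $h=(B_1,\dots,B_\ell)$ of disjoint nonempty customer sets, called *blocks*. Their union is $V_h$. The blocks $B_1$ and $B_\ell$ are *end* blocks and the others are *inner*. A route *adheres* to $h$ if, in one of its orientations, it visits all of $B_1$, then all of $B_2$, and so on, and visits no other customer.

We call $h$ *standard* if, of any two consecutive blocks, at least one is a singleton. These are the partial routes of [4, 5, 10]. Their chains are runs of singletons, and their unstructured vertex sets are the larger blocks. We do not require $h$ to be standard.

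For each $h$, fix an inclusionwise minimal set of *rigid* blocks that contains every singleton block, the blocks $B_2$ and $B_{\ell-1}$ if $\ell\ge2$, and at least one of any two consecutive blocks. The other blocks are *loose*. By minimality, a rigid block that is neither a singleton, nor $B_2$, nor $B_{\ell-1}$ has a loose neighbor. A standard partial route has no such rigid block.

Let $E_h$ consist of the edges inside a block or between consecutive blocks of $h$. Write $s_i=s(B_i)$. Let $y_i$ be the total value of $x$ between $B_i$ and $B_{i+1}$, with $y_0=y_\ell=0$. Define

$$\sigma_h=|V_h|-1-x(E_h)=\sum_{i=1}^{\ell}s_i+\sum_{i=1}^{\ell-1}(1-y_i),\qquad \tau_h=\sum_{B_i\text{ rigid}}s_i. \tag{9}$$

Note that $\sigma_h\ge s(V_h)\ge0$. With $d_i=x(\delta(B_i)\setminus E_h)$, equation (7) gives

$$d_i=2+2s_i-y_{i-1}-y_i,\qquad \sum_{i=1}^\ell d_i=2\sigma_h+2. \tag{10}$$

Let $o_i$ be the part of $d_i$ carried by edges not incident to the depot. For standard $h$, the functional of Hoogendoorn and Spliet, as stated in [11, Section 2.4], becomes by (3)

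$$W_h^{HS}(x)=1-\sigma_h-\tau_h-\sum_{i\in\{1,\ell\}}o_i. \tag{11}$$

In the same notation, the functional of Jabali et al. is (11) with $\tau_h$ replaced by $\sum_{1<i<\ell}d_i$. It can fail for $\ell=2$: for $h=(\{a,b\},\{v\})$ it equals 1 on the route $(0,a,v,b,0)$. For $\ell\ge3$ it is at most $W_h^{HS}$. Indeed, if $s_2>0$ then $B_1$ and $B_3$ are singletons, and $s(B_1\cup B_2\cup B_3)\ge0$ gives $d_2\ge s_2$. The same holds for $B_{\ell-1}$. We therefore take (11) as our benchmark.

## 4. Lower bounding functionals

Throughout this section, $\mathcal H$ is a collection of $f$ partial routes on disjoint customer sets, where $1\le f\le m$. The set of remaining customers is $O$. A plan *adheres* to $\mathcal H$ if it contains an adhering route for each $h\in\mathcal H$. For standard partial routes, the inequality of [5] with the functional of [4] is (8) with

$$W^{HS}=\sum_{h\in\mathcal H}W_h^{HS}-f+1.$$

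### 4.1 Lower bound on the cost of recourse

We take $P\ge L$ to be any lower bound on $\mathcal Q$ over the adhering plans. Under the classical policy, the construction of [5] remains available for nonstandard partial routes. Each block is replaced by one customer having the total demand of the block and its least depot distance. This gives a lower bound on the recourse cost of an adhering route, because the brackets in (6) are nonnegative and telescope within a block.

### 4.2 Computation of the lifted functional

#### 4.2.1 Description of $W^w(x)$

Let $J$ be the set of edges joining an end block either to $O$ or to an end block of a different partial route.

A *chord* is a pair $q=\{B,B'\}$ of distinct inner blocks that are not consecutive in a partial route. The two blocks may belong to different partial routes. The edges between them are *chord edges*, and $x_q$ is their total value.

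Two inner blocks $B_i$ and $B_j$ of the same partial route are *linked* if $1\le|i-j|\le1+r$, where $r\in\{0,1,2\}$ is the number of loose blocks among the two. In addition, each loose inner block is linked to itself. In particular, two rigid inner blocks are linked exactly when they are consecutive.

**Definition 4.1.** *A* circuit *is a cyclic sequence $(B^1,\bar B^1),\dots,(B^k,\bar B^k)$ of $k\ge1$ oriented chords, with repetitions allowed, in which $\bar B^j$ is linked to $B^{j+1}$ for every $j$ modulo $k$. Chord weights $w_q\in[0,1]$ are* admissible *if every circuit has total weight at least 1.*

For any chord weights $w$, define

$$W^w(x)=1-\sum_{h\in\mathcal H}(\sigma_h+\tau_h)-x(J)+\sum_q(1-w_q)x_q. \tag{12}$$

The last sum is the lifting term. It vanishes for $w\equiv1$, which is always admissible. It is convenient to write

$$W^w(x)=1-\Delta(x)-\sum_qw_qx_q,\qquad \Delta(x)=\sum_{h\in\mathcal H}(\sigma_h+\tau_h)+x(J)-\sum_qx_q. \tag{13}$$

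#### 4.2.2 Values of $W^w(x)$ on the solution space

We first show that $\Delta$ is nonnegative on plans. We then describe the plans on which it vanishes.

**Lemma 4.2.** *For every plan $x$, $\Delta(x)$ is a nonnegative integer. If $\Delta(x)=0$, then:*

*(i) $x(J)=0$, and every edge of $x$ that touches an inner block is a chord edge or belongs to some $E_h$;*

*(ii) in every partial route, $s_i=0$ for all rigid blocks and end blocks, and $y_1=y_{\ell-1}=1$ if $\ell\ge2$.*

*Proof.* Integrality is clear. Let $\zeta$ be the number of edges of $x$ that touch an inner block and are neither chord edges nor in any $E_h$. The sum of $d_i$ over all inner blocks is $2\sum_qx_q+\zeta$. Hence

$$2\Delta(x)=\sum_{h\in\mathcal H}\rho_h+\zeta+2x(J),\qquad\text{where}\quad \rho_h=2\sigma_h+2\tau_h-\sum_{1<i<\ell}d_i.$$

It suffices to show that $\rho_h\ge0$, and that $\rho_h=0$ implies (ii) for $h$.

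If $\ell\le2$, then $\rho_h=2\sigma_h+2\tau_h\ge0$. For $\ell=1$, equality gives $s_1=\sigma_h=0$. For $\ell=2$ both blocks are rigid, so equality gives $s_1=s_2=0$ and $y_1=1$.

Let $\ell\ge3$, and put $t_i=s(B_i\cup B_{i+1})=s_i+s_{i+1}+1-y_i\ge0$. By (10),

$$d_1-1=s_1+t_1-s_2,\qquad d_\ell-1=s_\ell+t_{\ell-1}-s_{\ell-1}.$$

The second identity in (10) then gives

$$\rho_h=s_1+t_1+s_\ell+t_{\ell-1}+(\tau_h-s_2)+(\tau_h-s_{\ell-1}).$$

All six terms are nonnegative, since $B_2$ and $B_{\ell-1}$ are rigid. Suppose that they all vanish. If $\ell\ge4$, then $\tau_h\ge s_2+s_{\ell-1}=2\tau_h$, so $\tau_h=0$. If $\ell=3$, then $y_1=y_2=1+s_2$ and (9) gives $\sigma_h=-s_2$, so again $\tau_h=s_2=0$. In both cases $t_1=t_{\ell-1}=0$ now yields $y_1=y_{\ell-1}=1$. □

Each chord edge used by a plan has two *chord ends*, one in each of its blocks.

**Lemma 4.3.** *Let $x$ be a plan with $\Delta(x)=0$. Its chord ends can be partitioned into pairs so that the two ends of each pair lie in linked blocks. If $x$ has no chord edge, then $x$ adheres to $\mathcal H$.*

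*Proof.* Fix $h$ with $\ell\ge3$. By Lemma 4.2, an inner block $B_i$ contains exactly $d_i$ chord ends, and exactly two edges of $x$ leave each rigid block. Of two consecutive blocks at least one is rigid, so $y_i\le2$. If both are rigid, then $t_i\ge0$ gives $y_i\le1$.

Thus $y_i=2$ occurs only between a loose block and a rigid block, and both are inner by Lemma 4.2(ii). No other edge leaves the rigid block, and we say that it is *absorbed* by the loose one.

Group each unabsorbed inner block, called a *core*, with the blocks it absorbs. The groups $U_1,\dots,U_p$ partition the inner blocks into intervals, and all chord ends of a group lie in its core. A rigid core absorbs nothing, and a loose core absorbs at most one block on each side. The cores of consecutive groups are therefore linked.

Let $\eta_k\in\{0,1\}$ be the number of edges of $x$ in $E_h$ between $U_k$ and $U_{k+1}$. Put $\eta_0=y_1=1$ and $\eta_p=y_{\ell-1}=1$. By (7), the number of chord ends in $U_k$ is

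$$(1-\eta_{k-1})+(1-\eta_k)+2s(U_k). \tag{14}$$

Here $s(U_k)\ge0$, with equality if the core is rigid. Whenever $\eta_k=0$, pair one end in $U_k$ with one end in $U_{k+1}$. Pair the remaining $2s(U_k)$ ends of each group with each other. If there are any, the core is loose and hence linked to itself. This proves the first assertion.

Now suppose that there are no chord edges. By (14), all $\eta_k$ equal 1 and all $s(U_k)$ vanish. No block is absorbed, since an absorbed block has $\eta_k=0$ on its other side. Hence $s_i=0$ for all $i$, and $y_i=1$ for $1\le i<\ell$. By Lemma 4.2, this also holds when $\ell\le2$.

So $x$ contains a path that visits the blocks of $h$ one after the other. The two edges that extend this path cannot stay in $V_h$, by (7). By Lemma 4.2(i), they cannot belong to $J$ or reach an inner block of another partial route. They therefore go to the depot. □

#### 4.2.3 Valid inequality

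**Theorem 4.4.** *Let $w$ be admissible. Then $W^w$ is an activation function for the plans adhering to $\mathcal H$, and*

$$\Theta\ge L+(P-L)\,W^w(x) \tag{15}$$

*is valid. If the partial routes are standard, then every $x\ge0$ satisfying (3) has*

$$W^w(x)\ \ge\ W^{HS}(x)+\sum_q(1-w_q)x_q. \tag{16}$$

*Proof.* On an adhering plan, $\sigma_h$, $\tau_h$, $x(J)$ and $x_q$ all vanish, so $W^w(x)=1$.

Let $x$ be a plan that does not adhere. If $\Delta(x)\ge1$, then $W^w(x)\le0$ by (13). Otherwise $\Delta(x)=0$, and $x$ has a chord edge by Lemma 4.3. The chord edges and the pairs of that lemma are two perfect matchings on the chord ends. Following them alternately produces a circuit that uses each chord edge of $x$ at most once. Hence $\sum_qw_qx_q\ge1$, and again $W^w(x)\le0$.

Inequality (16) follows from (11) and (12), since every edge of $J$ is counted in at least one of the terms $o_i$. □

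The circuit condition cannot be omitted. Suppose that all blocks are singletons, and consider a circuit whose links lie in distinct partial routes. Deleting its links from an adhering plan and inserting its chords exchanges route tails. If the result is feasible, it has $\Delta=0$, so $W^w$ is an activation function only if this circuit has weight at least 1.

For $f=1$, $W^w$ can replace $W_h^{HS}$ in the partial route-split inequalities of [4]. Moreover, the condition $x(J)=0$ was used only to attach the paths to the depot. So for $f=1$, the function $W^w(x)+x(J)$ is an activation function for the plans containing an adhering subroute. For standard $h$ it dominates the functional $1-\sigma_h-\tau_h$ of [10], which includes that of the path cuts of [12].

### 4.3 A lifted functional in closed form

Order the partial routes by nondecreasing number of blocks. Order all inner blocks first by partial route and then by position. An inner block $B_i$ is *eligible* if it is rigid and $B_{i+2}$ is not a loose inner block.

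**Definition 4.5.** *An* anchor set *$A$ is a maximal set of pairwise nonconsecutive eligible blocks that contains $B_{\ell-1}$ for every partial route with $\ell\ge3$. A chord whose earlier block is $B_i$ is* free *if $B_i\in A$, or if $B_{i-1}\notin A$ and its later block is the block $B_{\ell-1}$ of the same partial route.*

An anchor set can be built greedily. It has three properties.

- **(A1)** No two anchors are linked, and no anchor is linked to itself. This holds because anchors are rigid and nonconsecutive.
- **(A2)** If $B_i$ is a loose inner block, then $B_{i-1}\in A$. Indeed, $B_{i-1}$ is eligible and neither of its neighbors is.
- **(A3)** Every inner block outside $A$ has a neighbor in $A$. For an eligible block this follows from maximality. Otherwise, apply (A2) to $B_i$ or to $B_{i+2}$.

Define

$$W^A(x)=1-\sum_{h\in\mathcal H}(\sigma_h+\tau_h)-x(J)+\sum_{q\text{ free}}x_q. \tag{17}$$

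For example, for a single chain $(1,\dots,7)$ with anchors $2,4,6$,

$$W^A(x)=\sum_{i=1}^6x_{i,i+1}+x_{24}+x_{25}+x_{26}+x_{46}-x(J)-5.$$

The function $W^A$ is (12) with weight 0 on the free chords and 1 on the others. It therefore satisfies (16) for standard partial routes. These weights need not be admissible, because of the second kind of free chord, so validity needs its own proof.

**Proposition 4.6.** *For every anchor set $A$, $W^A$ is an activation function for the plans adhering to $\mathcal H$.*

*Proof.* By (13) and Lemma 4.2, $W^A$ takes integer values at most 1 on plans, and it equals 1 on adhering plans. Suppose that $W^A(x)=1$. Then $\Delta(x)=0$ and all chord edges of $x$ are free. By Lemma 4.3, it suffices to show that there are none.

Assume otherwise, and pair the chord ends as in that lemma. Let $B_t$, in partial route $h$, be the earliest block containing a chord end.

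*Case 1: $B_t\in A$.* The partner of a chord end in $B_t$ lies in a linked block that is not earlier. Since $B_t$ is eligible, this block is $B_{t+1}$. The chord edge having this partner as an end cannot lead to $B_t$ or to an earlier block. So $B_{t+1}$ is its earlier block. But $B_{t+1}\notin A$ and $B_t\in A$, so this chord is not free, a contradiction.

*Case 2: $B_t\notin A$.* Then $x$ has a chord edge between $B_t$ and $B_{\ell-1}$, and $B_{t-1}\notin A$. By (A2), $B_t$ is rigid.

At most $d_1+y_{t-1}=1+y_{t-1}$ edges leave $B_1\cup\dots\cup B_{t-1}$, so $y_{t-1}\ge1$ by (7). Also $y_{\ell-1}=1$. Since only two edges leave a rigid block, $B_t$ and $B_{\ell-1}$ have exactly one chord end each, and $y_t=y_{\ell-2}=0$.

Let $Z=B_{t+1}\cup\dots\cup B_{\ell-2}$, which is nonempty. Every edge of $x$ leaving $Z$ is a chord edge to a later partial route, and by (7) there are at least two of them. Let $a$ and $b$ be the numbers of chord ends in the anchors of $Z$ and in its other blocks. Every chord edge of $x$ touching $Z$ has its earlier end in an anchor of $Z$. Hence $a\ge b+2$.

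On the other hand, by (A1), each of these $a$ ends is paired with an end in a block of $h$ that is not an anchor. Since $B_{\ell-1}\in A$, there are only $b+1$ such ends. This is a contradiction. □

Let $\chi(x)$ be 1 if the plan $x$ adheres to $\mathcal H$, and 0 otherwise. The inequalities that follow from the bounds $L$ and $P$ alone are those valid for

$$K=\operatorname{conv}\{(x,\Theta):x\in X,\ \Theta\ge L+(P-L)\chi(x)\}.$$

Say that a customer set *fits* if its expected demand is at most $D$. We use two slack conditions.

- **(C1)** The union of any two of the sets $V_h$ ($h\in\mathcal H$) and $\{v\}$ ($v\in O$) fits.
- **(C2)** $|O|\ge m-f+1$, and $O$ can be partitioned into at most $m-f-2$ sets that fit.

These conditions are restrictive when vehicles are nearly full. In the model without expected capacity constraints every set fits, and they reduce to $f+3\le m\le|O|+f-1$.

**Theorem 4.7.** *Suppose that $P>L$ and that (C1) and (C2) hold. Then, for every anchor set $A$, the inequality $\Theta\ge L+(P-L)W^A(x)$ defines a facet of $K$.*

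*Proof.* Call a plan *tight* if $W^A(x)=\chi(x)$. Since $\dim K=\dim\operatorname{conv}X+1$, it suffices to show that an affine function $\varphi$ vanishing on all tight plans vanishes on $X$. By (3), we may write $\varphi(x)=\varphi_0+\sum_{e\in E(C)}\varphi_ex_e$.

By (C2), $|O|\ge4$, and any $O'\subseteq O$ can be served by exactly $r$ routes whenever $m-f-2\le r\le|O'|$. Take distinct $u,v,v'\in O$. Fix $f$ adhering routes, and $m-f-2$ routes serving $O\setminus\{u,v,v'\}$. Complete them either with the routes $(u,v)$ and $(v')$, or with $(u,v')$ and $(v)$. Both plans are tight, so $\varphi_{uv}=\varphi_{uv'}$. Thus $\varphi_e$ is constant on $E(O)$. Subtracting a multiple of the equation $x(E(C))=n-m$, which holds on $X$, we may assume that this constant is 0.

Let $R$ denote the customer edges of $f$ adhering routes. We are free to choose the order within each block. Each modification of $R$ below gives between $f-1$ and $f+1$ disjoint paths, and these fit by (C1). The paths include at most one customer of $O$, and none when there are $f-1$ paths. They therefore extend to a plan by routes inside $O$.

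In every case, (17) gives $W^A=0$ on this plan, so it is tight. The modification involves the edge $e$ and otherwise only edges treated in earlier steps. Comparison with $R$ then gives $\varphi_e=0$.

1. *$e\in E_h$, not inside a rigid block.* Choose $R$ containing $e$, and delete $e$.

2. *$e=uv$ inside a rigid block $B_i$.* Choose $R$ with $u$ immediately before $v$.
   - If $i=2$, replace $uv$ by the edge from the first customer of the path to $v$. The case $i=\ell-1$ is symmetric.
   - Otherwise $B_i$ has a loose neighbor. Let $u'v'$ be an edge of $R$ inside that neighbor, with $u'$ before $v'$. Replace $uv$ and $u'v'$ by $uu'$ and $vv'$.

   In both cases $\sigma_h=0$ and $\tau_h=1$.

3. *$e\in J$.* Choose $R$ so that each end of $e$ outside $O$ is an extremity of its path, and add $e$.

4. *$e=uv$ is not a chord edge and lies outside $E(O)$, $J$ and all $E_h$.* We may assume that $u$ is in $O$ or in an end block, and that $v$ is in an inner block or in the opposite end block of the partial route of $u$. Choose $R$ so that $u$ is an extremity, unless $u\in O$, and so that an edge $e'\in R$ joins $v$ to a neighboring block. If $u$ and $v$ are in the same partial route, take $e'$ on the side of $u$. Replace $e'$ by $e$.

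5. *$e=uv$ is an edge of a free chord.* Choose $R$ with edges $e'$ at $u$ and $e''$ at $v$ that lead to neighboring blocks. If $u$ and $v$ are in the same partial route, take both edges between $u$ and $v$. Replace $e'$ and $e''$ by $e$.

6. *$e=uv$ is an edge of a chord that is not free.* Let $u\in B_i$ be its earlier end. We choose $R$ with edges $uu'$ and $vv'$ as follows, and replace them by $uv$ and $u'v'$.
   - Suppose that $v\in B_j$ in the same partial route. If $B_{i-1}\in A$, take $u'\in B_{i-1}$ and $v'\in B_{j-1}$. Otherwise $B_{i+1}\in A$ by (A3), and $j\le\ell-2$ because the chord is not free. Then take $u'\in B_{i+1}$ and $v'\in B_{j+1}$.
   - Suppose that $v$ is in a later partial route. By (A3), take $u'$ in an anchor next to $B_i$. The partial route of $u$ has at least four blocks, and hence so does that of $v$. Take $v'$ in an inner block next to that of $v$.

   In each case $u'v'$ is an edge of a free chord.

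All coefficients $\varphi_e$ vanish, and therefore so does $\varphi_0$. □

Under the same hypotheses, for standard partial routes, the inequality based on $W^{HS}$ does not define a facet of $K$ if $f\ge2$ or some partial route has at least three blocks. Indeed, $W^{HS}\le W^A\le\chi$ on $X$, and the first inequality is strict on a plan from step 3 or step 4.

## 5. Exact separation procedure for the lifted functional

Suppose that $\mathcal H$ has been extracted from a fractional solution $\bar x$, for example by the procedures of [4, 5]. It remains to choose the weights.

**Proposition 5.1.** *Let $\mathcal H$, its rigid blocks and a rational point $\bar x$ be given, and let $\beta$ be the number of inner blocks. Admissible weights maximizing $W^w(\bar x)$ can be found by a linear program with $O(\beta^2)$ variables and $O(\beta^3)$ constraints.*

*Proof.* Build a digraph on the inner blocks. For each orientation $(B,\bar B)$ of a chord $q$ and each block $B'$ linked to $\bar B$, create an arc $(B,B')$ with label $q$. A block is linked to at most seven blocks, so there are $O(\beta^2)$ arcs. Circuits correspond to closed directed walks. Consider the linear program

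$$
\begin{aligned}
\text{Minimize}\quad&\sum_q\bar x_qw_q\\
\text{subject to}\quad&\psi_{B,B'}\le w_q&&\text{for each arc }(B,B')\text{ with label }q,\\
&\psi_{F,B'}\le\psi_{F,B}+w_q&&\text{for each such arc and each inner block }F,\\
&\psi_{F,F}\ge1&&\text{for each inner block }F,\\
&0\le w_q\le1&&\text{for each chord }q.
\end{aligned}
$$

Summing constraints along a closed walk shows that every feasible $w$ is admissible. Conversely, let $w$ be admissible. Define $\psi_{F,B}$ as the minimum of 1 and the least weight of a nonempty walk from $F$ to $B$. This gives a feasible solution. By (13), minimizing the objective maximizes $W^w(\bar x)$. □

## 6. Comparative assessment of the lower bounding functionals

We now compare one lifted inequality with entire families of earlier cuts. In the instances below the least recourse cost is 0, so we take $L=0$.

A *cut of order $k$* is a valid inequality $\Theta'\ge\kappa W'(x)$, where $\kappa>0$ and $W'$ is an affine function with integer coefficients such that $W'\le k$ on $X$. Here $\Theta'$ is either $\Theta$ or a partial sum of nonnegative variables whose total is $\Theta$. In both cases validity implies

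$$W'(x)\le0\quad\text{for every plan }x\text{ with }\mathcal Q(x)=0. \tag{18}$$

The partial-route, partial route-split, path, set and edge-set cuts of [4, 8, 10, 12] have order 1, whatever valid positive recourse bounds they use.

The *bound* of a family of cuts is the minimum of $cx+\Theta$ subject to these cuts, $\Theta\ge0$ and $x\in\operatorname{conv}X$. It thus includes the effect of every valid inequality of the deterministic problem. Let $z_0=\min_{x\in X}cx$.

**Theorem 6.1.** *There are two infinite families of instances with two vehicles, metric costs, independent but not identically distributed demands, and classical recourse, with the following properties. In every instance the optimal value is $z_0+1$, and so is the value of the linear program consisting of (2), (3) and one inequality (15). Moreover:*

*(a) in the first family, the bound of all valid cuts $\Theta'\ge\kappa W^{HS}(x)$, over all collections of standard partial routes and all $\kappa>0$, is at most $z_0+8/(n-2)$;*

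*(b) in the second family, for each fixed $k\ge1$, the bound of all cuts of order $k$ is at most $z_0+O(k/\log n)$.*

*Proof.* Let $\Gamma$ be a bipartite digraph with sides $I_1$ and $I_2$ of size $N\ge2$. Suppose that all its indegrees and outdegrees equal $r$, and let $g$ be the length of a shortest directed cycle. We build an instance from $\Gamma$ and choose $\Gamma$ afterwards.

*Routes and weights.* Create four customers $a_i,v_i,b_i,u_i$ for each node $i$, and two further customers $\alpha_1,\alpha_2$. Thus $n=8N+2$. For $j=1,2$, route $j$ of the plan $\hat x$ visits $\alpha_j$ and then the sequences $(a_i,v_i,b_i,u_i)$, $i\in I_j$, one after the other. Let $\mathcal H$ consist of these two routes, with singleton blocks.

For each arc $(i,j)$, give weight $1/g$ to the chords $\{a_i,v_j\}$ and $\{b_i,v_j\}$. Give weight 1 to all other chords. A circuit made only of chords of weight $1/g$ can use only links of the forms $\{a_i,v_i\}$ and $\{v_i,b_i\}$. It therefore follows a closed directed walk of $\Gamma$, forwards or backwards, and has at least $g$ chords. Hence $w$ is admissible.

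*Costs.* Let $c_e$ be 3 plus the coefficient of $x_e$ in $1-W^w(x)$, as given by (12). All costs lie in $[2,4]$, so they satisfy the triangle inequality, and depot edges cost 3. Under (2) and (3) the variables sum to $n+2$. Consequently

$$cx=c\hat x+1-W^w(x). \tag{19}$$

By Theorem 4.4, $z_0=c\hat x$, and every other plan has $cx\ge z_0+1$.

*Demands.* Let $D=2N$. Each $v_i$ with $i\in I_1$ has demand 1. Customer $\alpha_1$ has demand $N+\frac12$ with probability $\frac16$, and $\frac1{2n}$ otherwise. All other demands equal $\frac1{2n}$. The total expected demand is at most $\frac76(N+\frac12)\le D$, so (4) only eliminates subtours.

A route can exceed the capacity only if it contains $\alpha_1$ and all $N$ customers of demand 1. Such a route makes one return trip, of cost 6, with probability $\frac16$. So $\mathcal Q(x)=1$ if $x$ has such a route, and $\mathcal Q(x)=0$ otherwise.

It follows that $\hat x$ is optimal, with value $z_0+1$. Inequality (15) with $P=1$ reads $\Theta\ge W^w(x)$. By (19), it implies $cx+\Theta\ge z_0+1$.

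*A fractional point.* Let $\pi$ be a permutation of the nodes such that, for each $i$, either $\pi(i)=i$ or $(i,\pi(i))$ is an arc. Let $x^\pi$ be obtained from $\hat x$ by placing $v_{\pi(i)}$ between $a_i$ and $b_i$. If $\pi$ is not the identity, a customer of demand 1 leaves the route of $\alpha_1$, because $\Gamma$ is bipartite. Then $\mathcal Q(x^\pi)=0$.

For an arc $(i,j)$, let $z^{ij}$ be the vector with entries $+1$ on $a_iv_j$ and $b_iv_j$, entries $-1$ on $a_iv_i$ and $b_iv_i$, and zeros elsewhere. Thus $x^\pi=\hat x+\sum_{i:\pi(i)\ne i}z^{i\pi(i)}$. For $0<\varepsilon\le1/r$, put

$$\bar x=\hat x+\varepsilon\sum_{(i,j)}z^{ij}.$$

The matrix with entries $1-r\varepsilon$ on the diagonal and $\varepsilon$ on the arcs is doubly stochastic. By Birkhoff's theorem, $\bar x$ is a convex combination of the plans $x^\pi$. There are $2rN$ arcs and $cz^{ij}=2/g$, so

$$c\bar x=z_0+4\varepsilon rN/g. \tag{20}$$

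It remains to choose $\Gamma$ and $\varepsilon$ so that $W'(\bar x)\le0$ for every cut under consideration. Then $\bar x$ is feasible with all recourse variables equal to zero. If $W'(\hat x)\le0$, this follows from (18) by convexity. We therefore assume $W'(\hat x)>0$.

*Part (a).* Let $\Gamma$ be a directed cycle, so that $r=1$ and $g=2N$. Take $\varepsilon=1/(2N)$. Since $W'(\hat x)>0$, the plan $\hat x$ adheres to the partial routes defining $W'$. If $h'$ is one of them, then $V_{h'}$ is the customer set of a route of $\hat x$. At $\bar x$ we obtain from (11)

$$1-W'(\bar x)\ge\sigma_{h'}\ge s(V_{h'})=2N\varepsilon=1.$$

By (20), the bound is at most $z_0+1/N=z_0+8/(n-2)$.

*Part (b).* For each prime $p\equiv13\pmod{20}$, Lubotzky et al. [9] construct a 6-regular bipartite graph on $2N=p(p^2-1)$ nodes. Its girth is at least $4\log_5p-\log_54$, and its second largest adjacency eigenvalue is at most $2\sqrt5$. There are infinitely many such primes by Dirichlet's theorem. By the spectral cut bound [1], at least $(6-2\sqrt5)|S|(2N-|S|)/(2N)$ edges leave any node set $S$.

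Let $\Gamma$ be an Eulerian orientation of this graph. Then $r=3$ and $g=\Omega(\log N)$. Exactly half of the edges of each cut point in each direction. Hence at least $(3-\sqrt5)N/2>N/3$ arcs enter any set of $N$ nodes.

Put $\lambda_{ij}=W'(\hat x)-W'(\hat x+z^{ij})$, which is an integer. A directed cycle of $\Gamma$ defines a permutation $\pi$. Its total $\lambda$-weight is $W'(\hat x)-W'(x^\pi)$, which is positive by (18). Shortest-path distances therefore give integer potentials $\psi_i$ with $\lambda'_{ij}=\lambda_{ij}+\psi_i-\psi_j\ge0$ on all arcs.

The arcs with $\lambda'_{ij}=0$ form an acyclic digraph. Take the first $N$ nodes of a topological order of it. Every arc entering this set has $\lambda'_{ij}\ge1$. Since $\Gamma$ is Eulerian,

$$\sum_{(i,j)}\lambda_{ij}=\sum_{(i,j)}\lambda'_{ij}\ge N/3.$$

For $N\ge9k$, take $\varepsilon=3k/N$. Then $W'(\bar x)=W'(\hat x)-\varepsilon\sum\lambda_{ij}\le k-k=0$. By (20), the bound is at most $z_0+36k/g=z_0+O(k/\log n)$. □

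In part (a), the two functionals of $\mathcal H$ satisfy $1-W^{HS}(\bar x)=2N(1-W^w(\bar x))$. A ratio of order $n$ is the largest possible. Indeed, (11) gives $1-W^{HS}\le4n$ on every plan. Any activation function $W$ for the same plans therefore satisfies $1-W^{HS}\le4n(1-W)$ on $X$, and hence on $\operatorname{conv}X$.

## 7. Conclusions

We have lifted the partial-route inequality of Jabali et al. [5] beyond its strengthening by Hoogendoorn and Spliet [4]. The lifting needs no new recourse bounds and no assumption on the demands or on the recourse policy. Under (C1) and (C2), its closed form cannot be strengthened using the bounds $L$ and $P$ alone. Its fractional form is separable in polynomial time for given partial routes, and on suitable instances it outperforms all cuts of any fixed order by an unbounded factor.

Three questions remain open. We have not described all facets of $K$. Our separation procedure optimizes the weights but not the choice of partial routes. Finally, the comparisons of Section 6 concern constructed instances, and the effect of lifting on computing times for benchmark instances has yet to be measured.
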